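# Merging by Renaming and Similarity: Complexity and Distance from Minimal Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Liberatore proposed to merge two knowledge bases by renaming their variables, ranking each correction by its size and by the logarithm of the similarity it achieves. He placed a simplified operator, which ignores similarity, in $\Delta^p_3[\log n]$, and expected the simplification to have little effect on complexity. We show that inference with similarity is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete, and thus hard for the whole polynomial hierarchy. This holds for his three measures that count the models of the entire knowledge bases (over a fixed alphabet), for both signs of the logarithm, and for every rational base $b>1$.

When the ranking rewards the number of interpretations on which the knowledge bases agree, and there are no integrity constraints, the operator has a threshold at $b=2$. For $b>2$, it makes $d\log b/\log(b/2)+O(1)$ renamings in the worst case when $d$ are needed. For $b\le2$, it may make arbitrarily many when none is needed. On mutually consistent knowledge bases and for rational $b$, inference is PP-complete in the first case and $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete in the second.

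## 1 Introduction

Operators for revision and merging usually resolve a conflict by changing as little as they can [1, 2]. Liberatore [13] derives this principle from a model in which the sources make mistakes, such as giving one name to two facts or two names to one fact. Merging then amounts to guessing the mistakes and undoing them.

Two operators are defined in [13] for mistakes in names. The first, RMEL, uses as few renamings as possible. The second, the Renaming Merging Operator RM, trades the number of renamings against the logarithm of the similarity of the corrected knowledge bases. Inference for RMEL is shown to be $\Pi^p_2$-hard and in $\Delta^p_3[\log n]$. No bound is given for RM, and the report ends with the expectation that analysing a simplified definition has not lowered the complexity by much.

We show that this upper bound extends to RM only if the polynomial hierarchy collapses, and the same is true of any other bound within the hierarchy. The exact complexity is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$. We prove this for three of the similarity measures of [13], which we call agreement, difference and quotient, under the conventions of Section 2. A further variant, which sums over subsets of the variables, is not considered here.

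We also determine how far the agreement measure can lead away from minimal change, in the absence of integrity constraints. The answer depends on the base of the logarithm, which [13] leaves open.

**Example 1.** A neighbour reports that all $N\geq 2$ guests invited to a dinner were at the table. A second neighbour, who has counted the chairs, reports that the guests and the two hosts cannot all have been there. The reports are compatible.

Let us merge them, rewarding agreement. With natural logarithms, RM returns their conjunction. With binary logarithms, it decides that the $N$ names used by the first neighbour denote a single person. All that remains of that report is that some guest was at the table.

Every base above 2 keeps the number of renamings linear in the necessary number, and we find the exact factor. For natural logarithms it is $1/(1-\ln2)\approx3.26$. No base up to 2 gives any bound. The same threshold separates two levels of complexity when the knowledge bases do not conflict.

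The closest earlier result is the theorem on RMEL just quoted; we know of no later analysis of RM. The classical operators of revision and distance-based merging lie in the low levels of the polynomial hierarchy [4, 9]. Separating the alphabets of conflicting formulae underlies consistency-based change [3] and is closely related to forgetting [12]. Marquis and Schwind [14] study the invariance of operators under translations of symbols, whereas here the operator chooses the translation. Maximizing a model count is known to be complete for $\mathrm{NP}^{\mathrm{PP}}$ in its decision form [7, 15, 18]. The difficulty in our setting is that RM may rename any variable, including those that a reduction uses for counting.

## 2 The Merging Operator

We are given propositional knowledge bases $K_1,K_2$ and two bounds $A,B$. Let $X$ be the set of their variables and $X'=\{x'\mid x\in X\}$ a set of new ones.

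A *renaming* is a map $\sigma$ on $X$ with $\sigma(x)\in X\cup\{x'\}$. It *moves* $x$ if $\sigma(x)\ne x$, and $|\sigma|$ is the number of variables it moves. The formula $K\sigma$ results from simultaneous substitution. A pair $(\sigma,\tau)$ of renamings has *size* $k=|\sigma|+|\tau|$. It is *feasible* if $K_1\sigma\wedge K_2\tau$ entails $A$ and is consistent with $B$.

To make different pairs comparable, we count models over the fixed alphabet $X\cup X'$. We write counts as probabilities under the uniform distribution. Let

$$a=\Pr[K_1\sigma\equiv K_2\tau],\qquad p=1-a .$$

Up to factors that do not depend on the pair, the three measures of [13, Section 4] are

$$\text{agreement: }\delta=a,\qquad \text{difference: }\delta=a-p,\qquad \text{quotient: }\delta=a/p .$$

The first two are treated there as interchangeable. As functions of $p$, all three are strictly decreasing, and they are positive and continuous on $(0,1/2)$.

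The formula in [13, Definition 3] adds $\log\delta$ to a rank that is minimized, while the accompanying discussion asks for similarity to be maximized. We therefore consider both signs.

**Definition 1.** Fix a measure $\delta$ and a base $b>1$. The *rewarding* rank of a pair is $k-\log_b\delta$, and its *penalizing* rank is $k+\log_b\delta$. A pair is *selected* if it has least rank among the feasible pairs. The result of RM is the disjunction of $K_1\sigma\wedge K_2\tau$ over the selected pairs. *Inference* is the problem of deciding, given $K_1,K_2,A,B$ and a formula $Q$, whether this result entails $Q$.

Ranks are not rounded. A pair with $\delta\le0$ has rank $+\infty$, and the quotient is $+\infty$ if $p=0$. Minimizing the rewarding rank means maximizing the *score* $b^{-k}\delta$.

Two observations are used throughout.

**Fact 1.** If $M$ is a model of $K_1\sigma\wedge K_2\tau$, then $M\circ\sigma$ and $M\circ\tau$ are models of $K_1$ and $K_2$ that differ only on variables moved by $\sigma$ or $\tau$.

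An *identification* of $W\subseteq X$ is a pair $(\sigma,\mathrm{id})$ obtained by partitioning $W$ and mapping each class to one of its members. No variable outside $W$ is moved.

**Fact 2.** Every pair has size at least $|W|-|\sigma(W)|$, with equality exactly for the identifications of $W$.

Indeed, $\sigma(W)$ contains the unmoved variables of $W$. Equality means that it contains nothing else, and that the pair makes no moves other than those of $\sigma$ in $W$.

## 3 The Number of Renamings

In this section $A=B=\top$, the measure is agreement, and the rank is rewarding. Both knowledge bases are satisfiable. We write $d$ for the least size of a feasible pair, which is the number of renamings made by RMEL.

Let $\varphi_S$ map each $x\in S$ to $x'$ and move nothing else. If a model of $K_1$ and a model of $K_2$ differ only within $S$, then $(\varphi_S,\mathrm{id})$ and $(\mathrm{id},\varphi_S)$ are feasible. By Fact 1, $d$ is therefore the least Hamming distance between such models.

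The *influence* of a variable on a formula is the probability that flipping the variable changes the value of the formula [16].

**Lemma 1.** *If no variable has influence above $I$ on $K$, then $\Pr[K\sigma\not\equiv K]\le(2^{|\sigma|}-1)I$.*

*Proof.* List the moved variables as $x_1,x_2,\dots$. Let $\sigma_i$ agree with $\sigma$ on the first $i$ of them and move nothing else. For a uniform interpretation $M$, the assignment $M\circ\sigma_{i-1}$ coincides with $M$ on $X\setminus\{x_1,\dots,x_{i-1}\}$. It thus takes each value with probability at most $2^{i-1}2^{-|X|}$. The assignment $M\circ\sigma_i$ differs from it at most on $x_i$. Hence $\Pr[K\sigma_i\not\equiv K\sigma_{i-1}]\le2^{i-1}I$, and the claim follows by summing over $i$. ∎

**Theorem 1.** *Consider the rewarding rank with the agreement measure and $A=B=\top$. For $b>2$, let $\rho=\log b/\log(b/2)$.*

1. *If $b>2$, every selected pair has size at most $\rho(d+3)$.*
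2. *If $b>2$, for every value of $d$ there are knowledge bases whose selected pairs all have size at least $\lfloor\rho(d-3)\rfloor$.*
3. *If $1<b\le2$, for every $N\ge2$ there are knowledge bases with $d=0$ whose selected pairs all have size $N-1$.*

*Proof.* **Part 1.** Let $I$ be the largest influence of a variable on $K_1$ or $K_2$. By symmetry, assume that it is attained by $x$ on $K_1$. Let $S$ be the set of $d$ variables on which two closest models differ, and let $\varphi=\varphi_{S\cup\{x\}}$. The pair $(\varphi,\mathrm{id})$ is feasible, has size at most $d+1$, and has some agreement $a_1>0$.

Flipping $x'$ changes $K_1\varphi$ with probability $I$ and never changes $K_2$. Whenever it changes $K_1\varphi$, the two formulae agree either before or after the flip. Hence $I\le2a_1$.

Let $(\sigma,\tau)$ be selected, with size $k$ and agreement $a$. Applying Lemma 1 to $\varphi$, $\sigma$ and $\tau$ gives

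$$a\le a_1+(2^{d+1}-1)I+(2^k-1)I\le(2^{k+1}+2^{d+2}-3)\,a_1 .$$

Since $b^{-k}a\ge b^{-d-1}a_1$, we obtain

$$b^{k-d-1}\le2^{k+1}+2^{d+2}-3. \tag{1}$$

If $k\le d$, the claim follows from $\rho>1$. Otherwise the right side of (1) is at most $2^{k+2}$. Then $(b/2)^k\le4b^{d+1}\le b^{d+3}$, which is the claim.

**Part 2.** Let $N=\lfloor\rho(d-3)\rfloor$, so that $(b/2)^N\le b^{d-3}<b^d/8$. If $N\le d$, any two knowledge bases at distance $d$ will do. Otherwise, take disjoint sets $S,W,V_1,\dots,V_N$ with $|S|=d$, $|W|=N$ and $|V_i|=3N$. Let $V=\bigcup_iV_i$ and $D=\bigwedge_i\neg\bigwedge V_i$, and define

$$
\begin{aligned}
K_1&=\Big(\bigwedge V\wedge\big(\neg\bigvee S\vee\neg\bigvee W\big)\Big)\vee\Big(D\wedge\neg\bigwedge W\Big),\\
K_2&=\bigwedge(V\cup S\cup W).
\end{aligned}
$$

A model of $K_1$ with fewer than $N$ false variables falsifies all of $S$, and falsifying exactly $S$ gives a model. The distance is therefore $d$.

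Consider a pair of size at most $N$. Except with probability $(N+1)2^{-2N}\le2^{-N}$, the formula $D\sigma$ is true and $K_2\tau$ is false. In that event, the renamed knowledge bases agree exactly when all of $\sigma(W)$ is true. Hence

$$\big|a-2^{-|\sigma(W)|}\big|\le2^{-N}.$$

Let $\sigma$ map all of $W$ to one $w\in W$, and let $\tau$ map $w$ to $w'$. This pair has size $N$ and score at least $b^{-N}/4$. It is feasible, as shown by making only $w$ false.

A feasible pair of size $k<N$ moves every variable of $S$, by Fact 1. It thus has $|\sigma(W)|\ge N-(k-d)$, and its score is at most

$$b^{-k}2^{k-d-N+1}\le b^{-d}2^{1-N}<b^{-N}/4 .$$

Such a pair is not selected.

**Part 3.** Let $|W|=N$, $K_1=\bigwedge W$ and $c=|\sigma(W)|$.

For $b<2$, take $K_2=\top$. By Fact 2, the score $b^{-k}2^{-c}$ is at most $b^{-N}(b/2)^c$, with equality for the identifications of $W$. These are feasible, and the best ones have $c=1$.

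For $b=2$, take $K_2=\neg(\bigwedge W\wedge h_1\wedge h_2)$, with new variables $h_1,h_2$. An identification of $W$ is feasible and satisfies $\neg K_2\models K_1\sigma$. Its agreement is therefore $2^{-N}(2^k-\frac14)$. Any other pair has $c\ge N-k+1$, and so

$$a\le\Pr[K_1\sigma]+\Pr[\neg K_2\tau]\le\tfrac34\,2^{k-N}.$$

The respective scores are $2^{-N}(1-2^{-k-2})$ and at most $\frac34 2^{-N}$. The maximum is attained exactly by the identifications of size $N-1$. ∎

The last two knowledge bases are those of Example 1. With $b=e$, the same values of $a$ show that only the empty pair is selected. More generally, (1) shows that mutually consistent knowledge bases undergo at most five renamings if $b=e$, and at most one if $b=10$.

## 4 Complexity Results

The base $b$ is now a fixed rational number, and hardness refers to polynomial-time many-one reductions.

We start from the following problem. The lemma is Krentel's argument [10] applied to Torán's characterization of $\mathrm{NP}^{\mathrm{PP}}$ [18]; see [11, 15] for related statements. We claim no novelty for it, and prove it in the form we need.

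**Lemma 2.** *Let $L\in\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$. From an input one can compute in polynomial time a formula $F(x_1,\dots,x_n,y_1,\dots,y_\ell)$, with $n\ge2$, such that $f(\alpha)=\Pr_y[F(\alpha,y)]$ has a unique maximizer $\alpha^*\in\{0,1\}^n$, and the input is in $L$ if and only if $\alpha^*_n=0$.*

*Proof.* The class GapP of differences of #P functions contains the polynomial-time integer functions and is closed under subtraction and under sums and products of polynomially many terms [5].

For the $\mathrm{NP}^{\mathrm{PP}}$ oracle there is a function $\Gamma\in\mathrm{GapP}$ such that a query $q$ has a positive answer if and only if $\Gamma(q,\zeta)=0$ for some $\zeta$ of polynomial length. Here $\zeta$ describes, with padding, an accepting computation together with a claimed value for each count it consults. The value $\Gamma(q,\zeta)$ is the sum of the squared errors of these claims, or 1 if $\zeta$ is malformed.

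Let the machine for $L$ be clocked and ask exactly $t\ge1$ queries. Read $\alpha$ as $(\beta_1,\dots,\beta_t,\zeta_1,\dots,\zeta_t,o)$, where the $\beta_i$ and $o$ are bits. Let $q_i$ be the query asked after the answers $\beta_1,\dots,\beta_{i-1}$. Let $o(\beta)$ be 0 if the answers $\beta$ lead to acceptance, and 1 otherwise. Define

$$P(\alpha)=(o-o(\beta))^2+\sum_i\beta_i\,\Gamma(q_i,\zeta_i)^2,\qquad H(\alpha)=\sum_{i=1}^n2^{n-i}\alpha_i-2^nP(\alpha).$$

The correct answers extend to a string with $P=0$. Therefore $H$ has a unique maximizer, the lexicographically last string with $P=0$. In a string with $P=0$, the first wrong answer can only be a 0 in place of a 1. The maximizer thus contains the correct answers and the correct final bit.

Since $H\in\mathrm{GapP}$, adding a suitable power of two, independent of $\alpha$, turns it into a #P function. The parsimonious Cook–Levin construction gives $F$. ∎

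To keep renamings from altering the counts, we use the standard device of replacing a variable by a parity. A *coin* of length $\lambda$ is the exclusive or of $\lambda$ variables used for no other purpose. Variables that belong to no coin are *ordinary*.

**Lemma 3.** *If all coins have length greater than $2|\sigma|$, the renamed coins are uniform, mutually independent, and jointly independent of the values of $\sigma(x)$ for ordinary $x$.*

*Proof.* Each coin contains a variable that is neither moved nor the image of another variable. After renaming, this variable occurs once in its coin, occurs in no other coin, and is not the image of an ordinary variable. Choose one such variable in each coin and condition on all the other variables. ∎

From now on, $y_1,\dots,y_\ell$ in $F$ stand for coins.

**Theorem 2.** *For each of the three measures, each of the two ranks and each rational $b>1$, inference for RM is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete. Hardness holds with $A=B=\top$ and $Q$ a literal.*

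*Proof.* **Membership.** With a PP oracle, one can test in polynomial time whether a given pair is feasible and compute $b^{\text{rank}}$. This value is either infinite or a rational number of polynomial length. Binary search with an $\mathrm{NP}^{\mathrm{PP}}$ oracle finds its minimum over the feasible pairs. One more query asks for a feasible pair attaining the minimum and a model of $K_1\sigma\wedge K_2\tau\wedge\neg Q$.

**Hardness.** Take $F$ from Lemma 2. Fix a constant $j\ge3$ such that $\log_b\delta$ varies by less than 1 as $p$ ranges over $J=[\frac14-2^{-j},\frac14+2^{-j}]$. Let $m$ be $n+\ell$ times a sufficiently large even constant. In particular, we require

$$\varepsilon:=(n+2)2^{-m/2}<2^{-j-\ell-8}.$$

The ordinary variables are $x_1,\dots,x_n,s_0,s_1,t_0,t_1$ and those of $n+1$ disjoint blocks $V_0,\dots,V_n$ of size $m$. The coins are $g_1,g_2,z_1,\dots,z_j,y_1,\dots,y_\ell$, each of length $m+1$.

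For the rewarding rank, let $G=\neg g_1\wedge\neg g_2$ and $\hat F=F$. For the penalizing rank, let $G=g_1\wedge\neg g_2$ and $\hat F=\neg F$. Define

$$
\begin{aligned}
C&=s_0\wedge s_1\wedge\bigwedge(V_0\cup\dots\cup V_n),\qquad D=\bigwedge_{i=0}^n\neg\bigwedge V_i,\\
C_1&=C\wedge x_1\wedge\dots\wedge x_{n-1}\wedge\neg x_n,\\
C_2&=C\wedge\neg x_1\wedge\dots\wedge\neg x_{n-1}\wedge x_n,\\
T&=z_1\wedge\dots\wedge z_j\wedge\neg s_0\wedge s_1\wedge\neg t_0\wedge t_1\wedge\hat F,\\
K_1&=G\wedge\big(C_1\vee(D\wedge\neg T)\big),\qquad K_2=G\wedge C_2,\qquad Q=\neg t_0 .
\end{aligned}
$$

The conflict between $C_1$ and $C_2$ forces $n$ renamings, and $T$ decides which ones are best.

Let $\sigma^*$ map $x_i$ to $s_{\alpha^*_i}$ for $i<n$, and $x_n$ to $t_{\alpha^*_n}$. The *reference pair* $(\sigma^*,\mathrm{id})$ has size $n$. It is feasible because $G\wedge C_1\sigma^*\wedge C_2$ is satisfiable.

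*Pairs of size at most $m/2$.* Except with probability $\varepsilon$, the formula $D\sigma$ is true and $K_2\tau$ is false. In that event $C_1\sigma$ is false, and the knowledge bases disagree exactly when $(G\wedge\neg T)\sigma$ holds. By Lemma 3,

$$\Big|\,p-\tfrac14\big(1-\Pr[T\sigma]\big)\Big|\le\varepsilon,\qquad \Pr[T\sigma]\le2^{-j}. \tag{2}$$

Thus $p\in J$. The reference pair has rank $n+O(1)$, and it beats every pair of size between $n+1$ and $m/2$.

*Feasible pairs of size above $m/2$.* The renamed coins may now be dependent, but they are still linear forms over $GF(2)$.

For the rewarding rank, choose $v_i\in V_i$ for each $i$. Require $g_1\sigma$, $g_2\sigma$, $\sigma(s_1)$, $\sigma(v_0),\dots,\sigma(v_n)$ and $\tau(v_0)$ to be false. These are $n+5$ homogeneous linear equations, and they make $K_1\sigma$ true and $K_2\tau$ false. Hence $p\ge2^{-n-5}$ and $\delta\le2^{n+5}$.

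For the penalizing rank, feasibility implies that $G\sigma$ and $G\tau$ have a common model. The forms $g_1\sigma$ and $g_2\sigma$ are therefore distinct, and they are nonzero because coins have odd length. The same holds for $\tau$. So $G\sigma$ and $G\tau$ define intersecting affine subspaces of codimension 2. Hence $p\le\Pr[G\sigma\vee G\tau]\le\frac7{16}$ and $\delta\ge\frac18$.

In both cases the rank is at least $m/2-O(n)$. By the choice of $m$, the pair is not selected.

*Feasible pairs of size at most $n$.* A model of $D$ differs from a model of $K_2$ on at least $n+1$ variables. By Fact 1,

$$K_1\sigma\wedge K_2\tau\models C_1\sigma\wedge C_2\tau. \tag{3}$$

Each $x_i$ is therefore moved by exactly one of $\sigma$ and $\tau$, and nothing else is moved.

Let $\xi$ be the vector of values of $\sigma(x_1),\dots,\sigma(x_n)$, conditioned on $\neg s_0\wedge s_1\wedge\neg t_0\wedge t_1$. Let $\bar f$ be the expectation of $f(\xi)$. By Lemma 3, $\Pr[T\sigma]$ equals $2^{-j-4}\bar f$ for the rewarding rank and $2^{-j-4}(1-\bar f)$ for the penalizing one. The reference pair has $\bar f=f(\alpha^*)$.

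Suppose that $\sigma(x_i)\notin\{s_{\alpha_i^*},t_{\alpha_i^*}\}$ for some $i$. Then $\xi\ne\alpha^*$ with probability at least $1/2$. The values of $f$ are multiples of $2^{-\ell}$, so $\bar f\le f(\alpha^*)-2^{-\ell-1}$. By (2), $p$ differs from its value for the reference pair by at least $2^{-j-\ell-7}-2\varepsilon>0$. It is larger in the rewarding case and smaller in the penalizing case. Either way, the pair is not selected.

Every selected pair thus has $\sigma(x_i)\in\{s_{\alpha_i^*},t_{\alpha_i^*}\}$ for all $i$, and $\tau=\mathrm{id}$. By (3), its disjunct is equivalent to $G\wedge C_1\sigma\wedge C_2$. This formula is satisfiable and has the conjuncts $s_0$, $s_1$ and $\neg\sigma(x_n)$, so $\sigma(x_n)=t_{\alpha^*_n}$. If $\alpha^*_n=0$, it entails $\neg t_0$. If $\alpha^*_n=1$, it contains no negative occurrence of $t_0$, and does not entail $\neg t_0$. ∎

The polynomial hierarchy is contained in $\mathrm{P}^{\mathrm{PP}}$ [17]. Unless it collapses, inference for RM therefore lies outside it, and cannot be reduced in polynomial time to inference for RMEL.

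The reduction relies on a conflict between the sources. Without conflict and with trivial bounds, RMEL returns $K_1\wedge K_2$, and inference is in coNP. For RM, this case is classified as follows.

**Theorem 3.** *Consider the rewarding rank with a rational base $b>1$, restricted to inputs with $A=B=\top$ and $K_1\wedge K_2$ consistent. Inference is PP-complete for the agreement measure with $b>2$. It is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete for the agreement measure with $b\le2$, and for the difference and the quotient with every $b$.*

*Proof.* **Agreement, $b>2$: membership.** By Theorem 1, only the polynomially many pairs of size at most $3\rho$ matter. For each of them, ask whether it is feasible and whether its disjunct entails $Q$. For each two of them, ask whether the first has a greater score, which is a test of the sign of a GapP function. These are nonadaptive PP queries, and they determine the answer. PP is closed under polynomial-time truth-table reductions [6].

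**Agreement, $b>2$: hardness.** It is PP-complete to decide whether a formula $\Phi$ on $\ell$ variables has more than $2^{\ell-1}$ models. Fix $i$ with $2^i\ge2b$, and let $t=\lfloor2^{\ell+i}/(2b)\rfloor-2^{\ell-1}$. Read $\ell+i$ coins of length 3 as a binary number $Z$, and define

$$E=\big(Z<2^\ell\wedge\Phi(Z)\big)\vee\big(2^\ell\le Z<2^\ell+t\big).$$

Then $0<\Pr[E]<1$, and $\Phi$ is a positive instance if and only if $\Pr[E]>1/(2b)$. Let $K_1=x$, $K_2=(x\equiv E)$ and $Q=x$. The scores are as follows.

- The empty pair is feasible and has score $\Pr[E]$.
- A pair of size 1 that moves $x$ leaves $x$ in exactly one knowledge base. Flipping $x$ then always changes whether they agree, so the score is $1/(2b)$.
- Any other pair of size 1 has score $\Pr[E]/b$, by Lemma 3.
- A larger pair has score at most $b^{-2}<1/(2b)$.

If $\Pr[E]>1/(2b)$, only the empty pair is selected, and $x$ is entailed. Otherwise $x'\wedge(x\equiv E)$ is a disjunct of the result, and it has a model in which $x$ is false.

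**The remaining cases.** Membership follows from Theorem 2. For hardness, take $F$ from Lemma 2. Each reduction uses a set $W\supseteq\{x_1,\dots,x_n\}$ and extends every $\alpha$ to a nonconstant assignment $u_\alpha$ on $W$.

An identification of $W$ *encodes* $\alpha$ if its classes are the true variables and the false variables of $u_\alpha$. We write $w^+$ for its representative of the true class. In each reduction, the selected pairs will be exactly the identifications that encode $\alpha^*$. Let $Q_0=\bigvee(W\setminus\{x_n\})$.

**Difference and quotient.** Let $W=\{x_1,\dots,x_n,s_0,s_1\}$, where $u_\alpha$ makes $s_0$ false and $s_1$ true. Fix $j\ge4$ with $1+3\cdot2^{-j}<b$. All coins have length greater than $2(n+\log_b4)$.

For the difference, let $G$ be a formula on three new coins with probability $\gamma=3/8$. For the quotient, let $G$ say that $m$ new coins are all false, so that $\gamma=2^{-m}$, where $m=O(n)$ satisfies $2^m-1>3b^n$. With further coins $z_1,\dots,z_j$, define

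$$
\begin{aligned}
U&=\bigvee_i\big((x_i\not\equiv s_0)\wedge(x_i\not\equiv s_1)\big),\\
T&=z_1\wedge\dots\wedge z_j\wedge\neg s_0\wedge s_1\wedge F,\\
K_1&=\neg U\wedge(G\to T),\qquad K_2=\top,\qquad Q=G\to Q_0 .
\end{aligned}
$$

Making $G$ false and all of $W$ true shows that every identification of $W$ is feasible, including the empty one.

Let $\delta_0$ be the value of the measure at $p=\gamma$, that is, $1/4$ or $2^m-1$. An encoding has size $n$ and makes $U\sigma$ unsatisfiable. It has $p\le\gamma$ and score at least $b^{-n}\delta_0$.

Every pair has $\delta\le4\delta_0$. For the difference this is immediate. For the quotient, $(G\wedge\neg s_1)\sigma$ is a system of $m+1$ homogeneous linear equations that falsifies $K_1\sigma$, so $p\ge2^{-m-1}$. We can therefore restrict attention to pairs of size at most $n+\log_b4$, to which Lemma 3 applies.

Suppose that some $\sigma(x_i)$ is outside $\{\sigma(s_0),\sigma(s_1)\}$. Then $\Pr[U\sigma]\ge\frac14$, and so $p\ge\frac14+\frac34\gamma(1-2^{-j})$. In the case of the difference this gives $\delta<0$, and in the case of the quotient $\delta\le3<b^{-n}\delta_0$. The pair is not selected.

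Otherwise $U\sigma$ is unsatisfiable, and $p=\gamma(1-\Pr[T\sigma])\ge\gamma(1-2^{-j})$. This gives $\delta\le(1+3\cdot2^{-j})\delta_0<b\delta_0$, so a selected pair has size at most $n$. Since $\sigma(W)=\{\sigma(s_0),\sigma(s_1)\}$, Fact 2 shows that it encodes some $\alpha$. For an encoding of $\alpha$ we have $\Pr[T\sigma]=2^{-j-2}f(\alpha)$. The selected pairs are thus the encodings of $\alpha^*$.

For these pairs, $K_1\sigma\models G\to w^+$. If $\alpha^*_n=0$, then $w^+\ne x_n$, and $Q$ is entailed. If $\alpha^*_n=1$, choose an encoding with $w^+=x_n$. Make $x_n$ the only true variable of $W$, and set the coins to satisfy $G$, all $z_i$ and $F(\alpha^*,y)$. This is possible because $f(\alpha^*)>0$, and it gives a model of $K_1\sigma\wedge\neg Q$.

**Agreement, $b\le2$.** We need to limit how many assignments $u_\alpha$ are compatible with one partition of $W$. For this we use the superimposed codes of Kautz and Singleton [8].

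Let $r=2/b$. If $b<2$, choose an integer $c_0=O(n)$ with $r^{c_0}\ge2^{n+1}$. If $b=2$, let $c_0=n+2$. Take a field $\mathbb F$ of characteristic 2 with $nc_0<|\mathbb F|\le2nc_0$. Let

$$W=\{x_1,\dots,x_n,s\}\cup\{v_{\lambda\mu}\mid\lambda,\mu\in\mathbb F\},\qquad N=|W|.$$

The *codeword* $u_\alpha$ gives $x_i$ the value $\alpha_i$ and makes $s$ false. It makes $v_{\lambda\mu}$ true exactly when $\sum_i\alpha_i\lambda^{i-1}=\mu$. Each such equation is a conjunction of parity conditions on $\alpha$. The codewords are therefore the models of a formula $\mathit{Code}$ computable in polynomial time.

A renaming $\sigma$ partitions $W$ into $c=|\sigma(W)|$ classes of variables with the same image. A codeword *fits* $\sigma$ if it is constant on each class. We claim that

$$\text{if } c\le c_0, \text{ then at most } c-1 \text{ codewords fit } \sigma. \tag{4}$$

Suppose that $c$ codewords fit. The polynomial of each agrees with some other of these polynomials on at most $(c-1)(n-1)<|\mathbb F|$ points. Each of the codewords thus makes true a variable that is false in all the others. These $c$ variables and $s$ lie in $c+1$ different classes, a contradiction.

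For integers $i$ and $0<t<2^i$ chosen below, read $i$ new coins as a number $Z$. Let $E=(Z<t)\vee(Z=t\wedge F)$. When $x=\alpha$, this formula has probability $\omega(\alpha)=(t+f(\alpha))/2^i$. With new ordinary variables $h_1,h_2$, define

$$K_1=\bigwedge W\vee(\mathit{Code}\wedge E),\qquad
K_2=\begin{cases}\top&\text{if }b<2,\\ \neg(\bigwedge W\wedge h_1\wedge h_2)&\text{if }b=2,\end{cases}\qquad Q=Q_0 .$$

All identifications of $W$ are feasible, and the empty one has score at least $2^{-N-1}$. Only pairs of size at most $(N+1)\log_b2$ need be considered, and these include all identifications. We take the coins longer than twice this bound. By Lemma 3,

$$\Pr[K_1\sigma]=2^{-c}(1+\Omega),$$

where $\Omega$ is the sum of $\omega(\alpha)$ over the codewords $u_\alpha$ that fit $\sigma$.

*The case $b<2$.* Since $1<r<2$, we can fix constants $t$ and $i$ such that

$$r-1<t/2^i,\qquad (t+1)/2^i\le\min\{1,(r^2-1)/2\}.$$

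By Fact 2, the score is at most $b^{-N}r^{-c}(1+\Omega)$, with equality exactly for identifications. Every partition arises from an identification. The selected pairs are therefore the identifications that maximize $(1+\Omega)/r^{c-1}$.

For an encoding of $\alpha$, this ratio is $(1+\omega(\alpha))/r>1$. For every other identification it is at most 1:

- if $c\le2$, then $\Omega=0$;
- if $3\le c\le c_0$, then $\Omega\le(c-1)(r^2-1)/2\le r^{c-1}-1$, by (4) and Bernoulli's inequality;
- if $c>c_0$, then $1+\Omega\le2^{n+1}\le r^{c-1}$.

*The case $b=2$.* Let $t=5$, $i=N+3$ and $\theta=2^{-N-2}$, so that $2\theta<\omega(\alpha)\le3\theta$. We multiply all scores by $2^N$.

An identification satisfies $\neg K_2\models K_1\sigma$, so its agreement is $2^{-c}(1+\Omega)-\theta$. Its size is $N-c$, and its scaled score is $1+\Omega-2^c\theta$. For an encoding of $\alpha$, this is $1+\omega(\alpha)-4\theta>1-2\theta$. For every other identification it is at most $1-2\theta$:

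- if $c\le2$, then $\Omega=0$;
- if $3\le c\le c_0$, then $\Omega\le3(c-1)\theta\le(2^c-2)\theta$, by (4);
- if $c>c_0$, then $\Omega\le3\cdot2^n\theta\le(2^c-2)\theta$.

A pair that is not an identification has $c\ge N-k+1$, and so

$$a\le\Pr[K_1\sigma]+\Pr[\neg K_2\tau]\le2^{k-N-1}(1+\Omega)+2^{k-N-2}.$$

Since $N\ge n+2$, its scaled score is at most $\frac34+\frac\Omega2\le\frac{27}{32}<1-2\theta$.

In both cases, the selected pairs are the encodings of $\alpha^*$. By (4), no codeword other than $u_{\alpha^*}$ fits them, so $K_1\sigma\models w^+$. If $\alpha^*_n=0$, then $w^+\ne x_n$, and $Q_0$ is entailed. If $\alpha^*_n=1$, choose an encoding with $w^+=x_n$, make $x_n$ the only true variable of $W$, and set $Z=0$. This gives a model of $K_1\sigma\wedge K_2\wedge\neg Q_0$. ∎

## 5 Conclusions

Similarity enters [13] as a heuristic for choosing among corrections. It raises the complexity of inference from at most $\Delta^p_3[\log n]$ to exactly $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$, even with two sources, no integrity constraints and no mistakes other than renamings.

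The choice of base and measure also matters. In Lemma 1, each further renaming roughly doubles the change that can be made to the agreement, while the rewarding rank charges a factor $b$ for it. This explains the threshold at 2, and Theorem 1 shows that the resulting factor $\log b/\log(b/2)$ cannot be improved. Agreement and difference are affine functions of each other, yet for $b>2$ they make the conflict-free case complete for PP and for $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$, respectively.

Our hardness proofs compare ranks exactly and use unrestricted formulae. They do not settle the complexity of rounded ranks, of fragments such as Horn formulae, or of the measure that sums over subsets of the variables.

## References

[1] C. Alchourrón, P. Gärdenfors, and D. Makinson. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50, 1985.

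[2] M. Dalal. Investigations into a theory of knowledge base revision: Preliminary report. In *Proc. AAAI*, 1988.

[3] J. Delgrande and T. Schaub. A consistency-based approach for belief change. *Artificial Intelligence*, 151, 2003.

[4] T. Eiter and G. Gottlob. On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artificial Intelligence*, 57, 1992.

[5] S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences*, 48, 1994.

[6] L. Fortnow and N. Reingold. PP is closed under truth-table reductions. *Information and Computation*, 124, 1996.

[7] D. Fremont, M. Rabe, and S. Seshia. Maximum model counting. In *Proc. AAAI*, 2017.

[8] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

[9] S. Konieczny, J. Lang, and P. Marquis. DA² merging operators. *Artificial Intelligence*, 157, 2004.

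[10] M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36, 1988.

[11] J. Kwisthout, H. Bodlaender, and L. van der Gaag. The complexity of finding $k$th most probable explanations in probabilistic networks. In *Proc. SOFSEM*, 2011.

[12] J. Lang and P. Marquis. Resolving inconsistencies by variable forgetting. In *Proc. KR*, 2002.

[13] P. Liberatore. Merging locally correct knowledge bases: A preliminary report. arXiv:cs/0212053, 2002.

[14] P. Marquis and N. Schwind. Lost in translation: Language independence in propositional logic. Application to belief revision and belief merging. In *Proc. IJCAI*, 2011.

[15] D. Monniaux. $\mathrm{NP}^{\#\mathrm P}=\exists\mathrm{PP}$ and other remarks about maximized counting. arXiv:2202.11955, 2022.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20, 1991.

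[18] J. Torán. Complexity classes defined by counting quantifiers. *Journal of the ACM*, 38, 1991.
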